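# THE EXACT COST OF AUDITING A POISONED DATA STREAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attacker who supplies an $\alpha$ fraction of the calibration data can disable a level-$\alpha$ conformal anomaly detector, and no valid rule avoids this without trusted information. Such information can be bought by auditing, that is, by checking whether a chosen point is genuine. We determine how much auditing is needed, for all smooth estimation problems at once. Suppose an attacker sees the clean data, watches the audits, and adaptively inserts an $\epsilon$ fraction of a stream. We give a one-pass rule that knows neither $\epsilon$ nor the downstream task and audits a fraction $\epsilon/(\epsilon+c)$ of the stream, up to arbitrarily small slack. From its record, every asymptotically linear estimator can be reproduced with no asymptotic bias and at most $1+c$ times the covariance it would have on the clean points. The fraction $\epsilon/(\epsilon+c)$ is optimal, constant included. Equivalently, $m$ poisoned points and $B$ audits are worth $N$ clean points, where

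$$\frac1N=\frac1m+\frac{\epsilon}{(1-\epsilon)B}.$$

We also prove a finite-sample Bernstein inequality with this effective sample size, simultaneously over any finite function class. It lets a detector be selected and calibrated on the same poisoned data, with no collapse point.

## 1 INTRODUCTION

Deployed anomaly detectors are often recalibrated on recent traffic, to which an attacker can contribute. Anonymous (2027) shows that split conformal calibration stops raising false alarms, and loses most of its power, once upper-tail contamination reaches the nominal level $\alpha$. That paper compares three repairs: trimming with a known contamination rate, trimming against a clean reference sample, and removing points with the help of labels. It also finds weaknesses in the first two. Symmetric trimming can be exploited by poison placed at the bottom of the score range, and a reference drawn from the same stream reveals only changes in contamination.

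Each repair spends some trusted information, which leaves the question of how much is needed. The question goes beyond thresholds, since the same traffic is used to choose among detectors, refit them and monitor them. An operator would like to pay once, as the data arrive, and then use the data for any purpose.

The simple solution is to audit a random subsample and discard everything else. To keep variances within a factor $1+c$ of their clean values, it must audit a fraction $1/(1+c)$ of the stream, however rare the poison. If the poison were distributed exactly like the clean data, the classical two-phase sampling formula would reduce this to $\epsilon/(\epsilon+c)$. An attacker can instead concentrate the poison where a statistic is most sensitive, and move it in response to the audits. We prove that this freedom does not raise the cost.

**Contributions.**

- We give an online audit rule whose weights are unbiased for the clean indicators. For every function in a countable dictionary, the variance added by auditing is essentially at most $c$ times the sum of squares over the clean points alone. The audit rate is essentially at most $\epsilon/(\epsilon+c)$. Neither statement needs a distributional assumption (Theorem 4).
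- One audit record serves every asymptotically linear estimator, treated as a black box. The limit law is a centered Gaussian that does not depend on the attack (Theorem 5).
- The weights obey a simultaneous Bernstein inequality with the sharp leading constant (Theorem 6). This controls type-I error and power over a whole family of detectors, at any contamination rate (Corollary 8).
- No procedure improves on this trade-off, even if it sees all points before auditing (Theorem 9). When $c$ is large, knowing the task in advance does not help either.

Section 2 discusses earlier work. Section 3 gives the model, the rules and the results, and Sections 4 and 5 discuss consequences and limits. The paper is theoretical, and the proofs are collected in the appendix.

## 2 LITERATURE REVIEW

**Conformal detection under contamination.** Bashari et al. (2025) introduce Label-Trim, which audits the highest calibration scores and removes confirmed outliers. Its guarantee depends on the outliers that remain. Mahmoudi and Liu (2026) prove that no valid label-free rule withstands an attacker share much above $\alpha$. They also observe that auditing the top $B$ scores postpones the collapse by about $B$ insertions. Our guarantees remain informative when the insertions far outnumber the audits.

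**Trusted data and verification.** Under the contamination model of Huber (1964), estimators generally carry a bias that does not vanish with the sample size. Charikar et al. (2017) supplement the contaminated data with a small trusted sample. Gouleakis et al. (2018) verify chosen records in order to certify or correct sums and optimization values. Black and Ye (2025) obtain sample and query trade-offs for distribution testing with verification. They ask what verification achieves for other statistical tasks, and whether adaptive contamination costs more than independent contamination. Our results address both questions for smooth estimation under insertions.

**Two-phase sampling and active inference.** Our weights have the standard augmented inverse-probability form (Horvitz and Thompson, 1952; Robins et al., 1994), and two-phase designs go back to Neyman (1938). Zrnic and Candès (2024) allocate labels for a given estimand using a model's uncertainty. Li et al. (2025) make this asymptotically no worse than uniform sampling when the uncertainty estimates are poor. Those efficiency results concern a specified estimand and independent data.

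**Forecasting against an adversary.** We choose probabilities so that a collection of bets cancels. This is the defensive forecasting method of Vovk et al. (2005), which is related to approachability (Blackwell, 1956) and multicalibration (Hébert-Johnson et al., 2018). Importance-weighted feedback comes from label-efficient prediction (Cesa-Bianchi et al., 2005). Controlling many sampling variances at once is familiar from contextual bandits (Dudík et al., 2011). The new ingredient is a choice of audit probability and bets that charges all audit variance to the clean points and all audit cost to the poison, with optimal constants.

## 3 METHODOLOGY

### 3.1 SETUP AND THREAT MODEL

The clean points $X_1,\dots,X_n$ are independent draws from an unknown law $P$ on $\mathbb R^d$. The attacker sees them all and produces a stream $x_1,\dots,x_m$. The stream contains each clean point once, in any order, together with $k=m-n$ arbitrary insertions. Let $y_t=1$ if $x_t$ is clean and $y_t=0$ otherwise, and put

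$$z_t=1-y_t,\qquad \epsilon=k/m,\qquad \rho=\epsilon/(1-\epsilon).$$

The numbers $n$ and $k$ are fixed but unknown to the defender. An *audit* of $x_t$ reveals $y_t$. The attacker may choose $(x_t,y_t)$ using the entire past, including all earlier audits. Only the defender's present and future coin flips are hidden.

Huber's model, used by Anonymous (2027), is a special case after conditioning on the labels. We call the data a *stored pool* when the whole stream is fixed, and its points are visible, before auditing starts. We write $Pf$ for the mean of $f$, $\sigma_P^2(f)$ for its variance, and $P_n$ for the empirical law of the clean points.

### 3.2 AN AUDIT RULE AND AN ESTIMATION RULE

**Definition 1 (Audit rule).** Fix a variance tolerance $c>0$, a minimum audit rate $\gamma\in(0,1/(1+c))$ and a slack $\eta\in(0,1/3]$. Put

$$\kappa=\frac{c\gamma}{1-\gamma}\in(0,1),\qquad \lambda=\frac{1+\eta}{1-\eta}\le2 .$$

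Let $\mathcal G$ be a countable *dictionary* of functions with values in $[0,1]$, with prior weights $\pi_g>0$ summing to one. Algorithm 1 produces weights $w_t$, from which we form

$$W=\sum_{t\le m}w_t,\qquad \widehat Pf=\frac1W\sum_{t\le m}w_tf(x_t).$$

---

**Algorithm 1** Online auditing

Initialize accounts $K_0=1/2$ and $K_g=\pi_g/2$ for $g\in\mathcal G$. For $t=1,\dots,m$:

1. Compute $a_t=c\gamma\sum_gK_g\,g(x_t)^2$ and $u_t=\dfrac{a_t+\kappa K_0}{a_t+K_0}$.
2. Audit $x_t$ with probability $p_t=\dfrac{u_t}{u_t+c}$. Let $I_t$ be the audit indicator.
3. Set $r_t=I_t(z_t-u_t)/p_t$ and output $w_t=1-u_t-r_t$.
4. Update

$$K_g\leftarrow K_g\Big(1+\eta\gamma^2c\,g(x_t)^2\,\frac{1-u_t}{u_t}\,r_t\Big),\qquad K_0\leftarrow K_0\Big(1-\eta\gamma\,\frac{u_t-\kappa}{u_t}\,r_t\Big).$$

---

Given the past and $(x_t,y_t)$, the weight $w_t$ has mean $y_t$ and variance

$$v_t=(z_t-u_t)^2\Big(\frac1{p_t}-1\Big)=\frac{c\,(z_t-u_t)^2}{u_t}.\tag{1}$$

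Thus $\sum_t(w_t-y_t)h(x_t)$ is a martingale for every bounded $h$, with predictable variance

$$V_t(h)=\sum_{s\le t}v_s\,h(x_s)^2 .$$

To see why $p_t$ has this form, suppose $u_t$ were the true probability that $x_t$ is poison. The mean of $v_t$ would then be $c(1-u_t)$, which is $c$ times the probability that $x_t$ is clean. Audit variance would be $c$ times the clean second moment for every function. Since $u/(u+c)$ is concave and the $u_t$ would average to $\epsilon$, the audit rate would be at most $\epsilon/(\epsilon+c)$.

Against an adaptive attacker there are no such probabilities to learn. The accounts enforce these two conclusions directly. Account $g$ bets that the variance of $g$ is too large, and account $0$ bets that the $u_t$ are too large.

The second rule converts the audit record into an estimate. Let $\mathcal C_1,\mathcal C_2,\dots$ be refining finite partitions of $\mathbb R^d$ that generate the Borel sets. The *universal dictionary* consists of all functions with rational values in $[0,1]$ that are constant on the cells of some $\mathcal C_J$. Any positive prior may be used.

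**Definition 2 (Audited version of an estimator).** Run Algorithm 1 with the universal dictionary. Independently, audit each point with probability $\gamma$, and let $\mathcal D_{\rm ref}$ list the clean points so found, in random order. Given an estimator $T$ and a resolution $J$, let $e(x)$ be the vector of cell indicators of $\mathcal C_J$, and let $\tilde\nu$ be its average over $\mathcal D_{\rm ref}$. Set

$$\widehat T_J=T(\mathcal D_{\rm ref})+\hat\beta\,(\hat\nu-\tilde\nu),\qquad \hat\nu=\frac1W\Big(\sum_tw_te(x_t)+\xi\Big).\tag{2}$$

The matrix $\hat\beta$ is computed by running $T$ on blocks of $\mathcal D_{\rm ref}$. The vector $\xi$ is Gaussian noise, added to make the limit law independent of the attack. Both are specified in Appendix A.3.

The audits depend on neither $T$ nor $J$, and $T$ is only ever run on verified points.

### 3.3 ANALYSIS

**Lemma 3 (Conservation).** *At every step of Algorithm 1, $p_t\ge\gamma$, $|w_t-y_t|\le1/\gamma$ and $v_t\le1/\gamma$. Each account is multiplied by a factor in $[1-\eta,1+\eta]$, and $K_0+\sum_gK_g=1$.*

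No account can grow beyond one, so none of the bets can be favorable for long. This gives the central estimate.

**Theorem 4 (Variance and cost).** *Let the pairs $(x_t,y_t)$ be chosen adaptively in any way, and let $\epsilon_t$ be the poison fraction among the first $t$ points. With probability at least $1-\delta$, for all $t$ and all $g\in\mathcal G$,*

$$V_t(g)\le\lambda c\sum_{s\le t}y_s\,g(x_s)^2+\frac{3}{\eta\gamma^2}\log\frac{2}{\delta\pi_g},\tag{3}$$

$$\sum_{s\le t}p_s\le t\Big(\frac{\lambda\epsilon_t}{\epsilon_t+c}+\gamma\Big)+\frac{2}{\eta\gamma c}\log\frac4\delta.\tag{4}$$

*If the stream has $m$ points, of which $\epsilon m$ are poison, the number $B$ of audits satisfies*

$$\mathbb EB\le m\Big(\frac{\lambda\epsilon}{\epsilon+c}+\gamma\Big)+\frac1{\eta\gamma c}.\tag{5}$$

The right side of (3) does not involve the poison. An attacker who inserts more points can raise the number of audits but cannot weaken this bound.

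An estimator $T$ of a finite-dimensional parameter $\theta$ is *asymptotically linear* at $P$ if

$$T(X_1,\dots,X_n)=\theta+\frac1n\sum_{i\le n}\psi(X_i)+o_p(n^{-1/2})$$

for some $\psi$ with mean zero and finite covariance $\Sigma$. Under the usual regularity conditions this includes means, quantiles, U-statistics, maximum likelihood and other M-estimators, and efficient semiparametric estimators. The function $\psi$ may be unknown and unbounded.

**Theorem 5 (One audit serves every estimator).** *Let $T$ be asymptotically linear at $P$. Fix $c,\gamma,\eta,J$, and let $n\to\infty$ with $\epsilon$ bounded away from one. For every sequence of attackers,*

$$\sqrt n\,(\widehat T_J-\theta)\ \Rightarrow\ \mathcal N(0,\Sigma_J),\qquad \Sigma_J=(1+\lambda c)\operatorname{Cov}(\psi_J)+\gamma^{-1}\operatorname{Cov}(\psi-\psi_J),$$

*where $\psi_J=\mathbb E_P[\psi\mid\mathcal C_J]$. Moreover, $\Sigma_J\to(1+\lambda c)\Sigma$ as $J\to\infty$.*

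*Consequently, for all $c_0,\zeta>0$ there is a single audit rule with the following properties. Its expected audit rate is at most $\epsilon/(\epsilon+c_0)+\zeta+O(1/m)$ for every $\epsilon$. For every such $P$ and $T$, it gives $\Sigma_J\preceq(1+c_0)\Sigma$ for all large $J$.*

For a specified function class, the weights can be used directly, with a finite-sample guarantee.

**Theorem 6 (Bernstein inequality).** *Let $\mathcal F$ be a finite class of functions with values in $[0,1]$. Run Algorithm 1 with the uniform prior on the dictionary consisting of the constant $1$ and the functions*

$$g_{f,j}=\max\{|f-(j-1)/m|,\ |f-j/m|\},\qquad f\in\mathcal F,\ 1\le j\le m.$$

*Put $L=\log(6|\mathcal F|/\delta)$ and $D=(L+\log m)/(\gamma\sqrt\eta)$, and suppose $n\ge81D$.*

*(a) Against every attacker, with probability at least $1-\delta$, for all $f\in\mathcal F$,*

$$|\widehat Pf-Pf|\le\sigma_P(f)\sqrt{\frac{2(1+\lambda c)L}{n}}+\frac{23D}{n}.\tag{6}$$

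*(b) For every stored pool, on which $\mathcal F$ may depend, with probability at least $1-\delta$ over the audits, for all $f\in\mathcal F$,*

$$|\widehat Pf-P_nf|\le\sigma_{P_n}(f)\sqrt{\frac{2\lambda cL}{n}}+\frac{23D}{n}.\tag{7}$$

The first term of (6) is the leading term of Bernstein's inequality for $n/(1+\lambda c)$ clean samples. It involves only the clean variance, even if all the poison sits where $f$ is extreme.

**Remark 7 (The additive term).** A term nearly linear in $\log|\mathcal F|$ is unavoidable. Poison a uniformly random $k$-subset of a stored pool of distinct points, and let $\mathcal F$ consist of the indicators of all $k$-subsets. Allow at most $m/4-k$ audits.

If all estimates of $P_nf$ had error below $k/(4n)$, the subset with the smallest estimate would be more than half poison. That subset and the audited points form at most $m/4$ sequentially chosen points, which contain at most $k/4$ poison points in expectation. By Markov's inequality, some error is at least $k/(4n)\ge\log|\mathcal F|/(4n\log m)$ with probability at least $1/2$, however small $\epsilon$ is.

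We now return to anomaly detection. A score function $A$ and a threshold $\vartheta$ define the alarm region $S=\{x:A(x)>\vartheta\}$, whose type-I error is $P(S)$.

**Corollary 8 (No collapse point).** *Let $\mathcal S$ be a pointwise measurable class of alarm regions with VC dimension $d_0\ge1$, and put $\ell=d_0\log(m+1)+\log(1/\delta)$. Audit a stored pool as in Theorem 6(b), with $\mathcal F$ the restrictions of $\mathcal S$ to the pool. There is an absolute constant $C$ such that, if $n\ge C\ell/(\gamma\sqrt\eta)$, then with probability at least $1-\delta$, for all $\alpha\in(0,1)$ and $S\in\mathcal S$,*

$$\widehat P(S)\le\alpha\ \Longrightarrow\ P(S)\le\alpha+\Delta_\alpha,\qquad P(S)\le\alpha-\Delta_\alpha\ \Longrightarrow\ \widehat P(S)\le\alpha,$$

*where*

$$\Delta_\alpha=C\Big(\sqrt{\frac{(1+c)\,\alpha\,\ell}{n}}+\frac{\ell}{\gamma\sqrt\eta\,n}\Big).$$

The first implication controls type-I error, even for a detector fitted on the poisoned pool. The second protects power, because every detector of true level at most $\alpha-\Delta_\alpha$ passes the check $\widehat P(S)\le\alpha$. No relation between $\epsilon$ and $\alpha$ is required.

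For the lower bound, fix $\epsilon\in(0,1)$, a law $P$, and a bounded real function $\psi$ with $P\psi=0$ and $\sigma^2=P\psi^2>0$. Put $dP_\tau=(1+\tau\psi)\,dP$. Let $\theta$ be a functional with

$$\theta(P_\tau)=\theta(P)+\tau\sigma^2+o(\tau),$$

such as the mean of $\psi$, or any differentiable functional with influence function $\psi$. Define

$$\chi=1-\epsilon+\epsilon\,P\psi^4/\sigma^4\ \ge1 .$$

**Theorem 9 (Optimality).** *Consider estimators $\hat\theta_m$ that see $m$ independent Huber-contaminated points and an independent clean sample of size at most $b_{\rm ref}m$, and then audit adaptively. Suppose that:*

*(i) under each contamination of $P$ at rate $\epsilon$, the expected number of audits is at most $(b+o(1))m$;*

*(ii) there are $C,v>0$ such that, for all $a\ge0$, all $x>0$ and all sequences of contaminations of $P_{a/\sqrt m}$ with rates tending to $\epsilon$,*

$$\limsup_m\ \mathbb P\big[\sqrt m\,|\hat\theta_m-\theta(P_{a/\sqrt m})|>x\big]\le Ce^{-x^2/(2v)} .$$

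*Then*

$$\frac{\sigma^2}{v}\le b_{\rm ref}+\frac{\chi b}{b+\chi\rho}.\tag{8}$$

*In particular, with $b_{\rm ref}=0$, attaining $1+c$ times the clean variance, that is $v=(1+c)\sigma^2/(1-\epsilon)$, requires*

$$b\ \ge\ \frac{\epsilon}{1+c-(1-\epsilon)/\chi}.\tag{9}$$

When $|\psi|$ is constant, as for a median or the probability of an event of mass $1/2$, we have $\chi=1$. Then (9) reads $b\ge\epsilon/(\epsilon+c)$. By (5) and (6), Algorithm 1 satisfies (i) and (ii) for bounded means and approaches this bound as $\gamma,\eta\to0$. Hence $\epsilon/(\epsilon+c)$ is exactly the audit rate needed to serve all tasks.

For any single task covered by the theorem, (9) still gives $b\ge\epsilon/(1+c)$. Knowing the task therefore saves at most a factor $(1+c)/(\epsilon+c)$, which tends to one as audits become scarce.

## 4 DISCUSSION

Substituting $B=m\epsilon/(\epsilon+c)$ and $N=n/(1+c)$ gives

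$$\frac1N=\frac1m+\frac{\epsilon}{(1-\epsilon)B}.$$

This puts the resources compared by Anonymous (2027) on one scale. With no audits, (8) shows that in the worst case a poisoned sample adds nothing, to first order, to a clean reference of proportional size. With audits and a long stream, each audit is worth $(1-\epsilon)/\epsilon$ clean points. That is 9 points at 10% contamination and 99 at 1%.

The lower bound also identifies a hardest attack, which differs from the upper-tail attack that disables standard conformal calibration. It draws poison from the clean law reweighted by $\psi^2$, so that audits are about equally informative wherever they are spent.

Theorem 4 suits recalibration pipelines, since it assumes neither stationarity nor a clean initial period. Dictionary functions may depend on the time stamp. Multiplying them by indicators of time intervals gives (3) on every window at once, at the price of $2\log m$ added to the logarithm.

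The results have several limits.

- Audits are assumed correct, and the attacker cannot selectively delete clean points.
- Each step takes time linear in the dictionary size. The universal dictionary is infinite, so it establishes what is statistically possible and does not give an efficient implementation.
- The resolution $J$ needed in Theorem 5 depends on $P$ and $T$.
- The additive constants in Theorem 6 are too large for calibration sets of a few hundred points.
- For one known task with $\chi>1$, we place the optimal audit rate between (9) and $\epsilon/(\epsilon+c)$ but do not determine it.

## 5 CONCLUSION

Auditing a fraction $\epsilon/(\epsilon+c)$ of a poisoned stream is necessary and, up to arbitrarily small slack, sufficient to recover every asymptotically linear estimator with covariance inflation $1+c$. The audit can be done in one pass, without knowing the contamination rate or the task, against an attacker who observes it.

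## A PROOFS

We write $\mathbb E_t$ for expectation given the clean sample, the history before step $t$, and $(x_t,y_t)$. The only remaining randomness at step $t$ is $I_t\sim\mathrm{Bernoulli}(p_t)$.

### A.1 PROOF OF LEMMA 3

Assume inductively that the accounts are positive and sum to one. Then $a_t$ is finite and $u_t\in[\kappa,1)$. Hence

$$p_t\ge\frac{\kappa}{\kappa+c}=\gamma,\qquad |r_t|\le\frac1\gamma,\qquad \frac c{u_t}\le\frac c\kappa\le\frac1\gamma .$$

These inequalities give the bounds on $v_t$, on $w_t-y_t=(z_t-u_t)(1-I_t/p_t)$, and on both update factors. In particular the accounts stay positive. Their sum changes by

$$\frac{\eta\gamma r_t}{u_t}\,\big[a_t(1-u_t)-K_0(u_t-\kappa)\big],$$

which is zero by the definition of $u_t$. □

### A.2 PROOF OF THEOREM 4

**A bound for any account.** Let $K(t)=K(0)\prod_{s\le t}(1+R_s)$ be one of the accounts, and put

$$G_t=\sum_{s\le t}\mathbb E_s\frac{R_s}{1+R_s}.$$

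We have

$$\mathbb E_t\frac1{1+R_t}=1-(G_t-G_{t-1})\le e^{-(G_t-G_{t-1})} .$$

So $e^{G_t}K(0)/K(t)$ is a nonnegative supermartingale starting at one. Lemma 3 gives $K(t)\le1$. Ville's maximal inequality and Jensen's inequality then yield

$$\mathbb P\Big[\sup_tG_t>\log\frac1{\delta K(0)^2}\Big]\le\delta K(0),\qquad \mathbb EG_m\le\log\frac1{K(0)}.\tag{10}$$

The initial balances sum to one. With probability at least $1-\delta$, therefore, $G_t\le\log(1/(\delta K(0)^2))$ for all accounts and all times.

In each case below, the sign of $R_s$ is determined by $y_s$ whenever $R_s\neq0$. Since $|R_s|\le\eta$, the increment of $G$ is at least $\mathbb E_sR_s/(1+\eta)$ when $R_s\ge0$, and at least $\mathbb E_sR_s/(1-\eta)$ when $R_s\le0$. Also $\mathbb E_sr_s=z_s-u_s$. Sums below run over $s\le t$.

**Account $g$.** Write $g_s=g(x_s)$. At a poison point, $R_s\ge0$ and $\mathbb E_sR_s=\eta\gamma^2g_s^2v_s$. At a clean point, $R_s\le0$ and $\mathbb E_sR_s=-\eta\gamma^2c\,g_s^2(1-u_s)$. Therefore

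$$\sum_{\rm poison}v_sg_s^2\le\lambda c\sum_{\rm clean}(1-u_s)g_s^2+\frac{(1+\eta)G_t}{\eta\gamma^2}.$$

At clean points, (1) gives $v_s=cu_s\le\lambda cu_s$. Adding their contribution,

$$V_t(g)\le\lambda c\sum_{\rm clean}g_s^2+\frac{(1+\eta)G_t}{\eta\gamma^2}.$$

Now $G_t\le2\log(2/(\delta\pi_g))$ and $1+\eta\le4/3$, which proves (3).

**Account $0$.** At a clean point, $R_s\ge0$ and $\mathbb E_sR_s=\eta\gamma(u_s-\kappa)$. At a poison point, $R_s\le0$ and $\mathbb E_sR_s\ge-\eta\gamma(1-u_s)$. Therefore

$$\sum_{\rm clean}(u_s-\kappa)\le\lambda\sum_{\rm poison}(1-u_s)+\frac{(1+\eta)G_t}{\eta\gamma}.$$

Add $\sum_{\rm poison}(u_s-\kappa)\le\lambda\sum_{\rm poison}u_s$. The average $\bar u_t$ of $u_1,\dots,u_t$ then satisfies

$$\bar u_t\le\lambda\epsilon_t+\kappa+\frac{(1+\eta)G_t}{\eta\gamma t}.\tag{11}$$

The function $\phi(u)=u/(u+c)$ is increasing, concave and subadditive on $[0,\infty)$. It satisfies $\phi(\lambda u)\le\lambda\phi(u)$, $\phi(\kappa)=\gamma$ and $\phi(u)\le u/c$. By concavity, $\sum_sp_s\le t\phi(\bar u_t)$. Inserting $G_t\le\log(4/\delta)$ into (11) gives (4).

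Finally, $\mathbb EB=\mathbb E\sum_{s\le m}p_s\le m\phi(\mathbb E\bar u_m)$. By (10), $(1+\eta)\mathbb EG_m\le\frac43\log2<1$, and (5) follows from (11). □

### A.3 PROOF OF THEOREM 5

We may draw the reference coins in advance, one for each clean point and one for each insertion, and use each when its point arrives. This does not change the law of the interaction. Let $H_i\sim\mathrm{Bernoulli}(\gamma)$ be the coin of $X_i$.

Let $\mathcal H$ be the $\sigma$-field generated by the clean points, the reference coins and the random ordering of $\mathcal D_{\rm ref}$, and include it in the conditioning of $\mathbb E_t$. The variables $I_t$ remain conditionally $\mathrm{Bernoulli}(p_t)$. Given its size $n'$, the reference sample consists of independent draws from $P$, and $n'/n\to\gamma$ in probability.

Write $\nu=Pe$, $h=e-\nu$ and $\Gamma=\operatorname{diag}(\nu)-\nu\nu^\top$. Let $\beta$ have columns $\beta_j=\mathbb E[\psi\mid\text{cell }j]$, with $\beta_j=0$ when $\nu_j=0$. Then $\beta h=\psi_J$ almost surely under $P$, and $\beta\Gamma\beta^\top=\operatorname{Cov}(\psi_J)$. Quantities that are undefined on events of vanishing probability may be set arbitrarily there.

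**Step 1: construction of $\hat\beta$.** We use subsampling in the manner of Politis and Romano (1994). Let $q=\lfloor\sqrt{n'}\rfloor$, and form $\lfloor q/2\rfloor$ pairs of disjoint blocks of size $q$ from $\mathcal D_{\rm ref}$. On each block compute the vector consisting of $T$ and the average of $e$. Let $Y_l$ be $\sqrt q$ times the difference of these vectors within pair $l$.

Given $n'$, the $Y_l$ are independent and identically distributed. By asymptotic linearity their law tends to $\mathcal N(0,2\Omega)$, where $\Omega$ is the covariance of $(\psi,e)$. By Chebyshev's inequality, for each fixed vector $a$,

$$-\log\big(\text{average over } l\text{ of }\cos(a^\top Y_l)\big)\to a^\top\Omega a\quad\text{in probability.}$$

Polarization gives a consistent estimate of $\Omega$. The cross-covariance block of $\Omega$ has columns $\nu_j\beta_j$. Let $\hat\beta_j$ be the estimated column divided by $\tilde\nu_j$, or zero if $\tilde\nu_j=0$. Cells with $\nu_j=0$ almost surely contain no reference point, so $\hat\beta\to\beta$ in probability.

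**Step 2: the audit covariance.** Put

$$M_t=\sum_{s\le t}(w_s-y_s)h(x_s),\qquad \mathbf V_t=\sum_{s\le t}v_s\,h(x_s)h(x_s)^\top .$$

By Lemma 3 and $m=O(n)$, the increments of $M$ and the matrices $\mathbf V_t/n$ are uniformly bounded.

Fix $a$, scaled so that $|a^\top h|\le1$ everywhere. Since $a^\top h$ is constant on cells, the dictionary contains functions $g\ge|a^\top h|$ with $Pg^2$ arbitrarily close to $a^\top\Gamma a$. For each such $g$, (3) with $\delta=1/m$ and the law of large numbers give

$$a^\top\mathbf V_ma/n\le V_m(g)/n\le\lambda c\,Pg^2+o_p(1).$$

Hence $a^\top(\mathbf V_m/n-\lambda c\Gamma)a\le o_p(1)$. The matrices are bounded, so a finite net makes this uniform over unit vectors $a$. Writing $(\cdot)_+$ for the positive part of a symmetric matrix, we obtain

$$U:=(\lambda c\Gamma-\mathbf V_m/n)_+=\lambda c\Gamma-\mathbf V_m/n+o_p(1).\tag{12}$$

**Step 3: construction of $\xi$.** The value $v_t$ is known whenever $I_t=1$, so the matrix

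$$\widehat{\mathbf V}=\sum_t\frac{I_tv_t}{p_t}\,(e(x_t)-\tilde\nu)(e(x_t)-\tilde\nu)^\top$$

is observable. Replacing $\tilde\nu$ by $\nu$ changes it by $o_p(n)$. After this replacement, its difference from $\mathbf V_m$ is a sum of bounded martingale differences. Thus $\widehat{\mathbf V}=\mathbf V_m+o_p(n)$. Likewise $W=n+o_p(n)$.

Let $\tilde\Gamma=\operatorname{diag}(\tilde\nu)-\tilde\nu\tilde\nu^\top$, let $Z$ be an independent standard Gaussian vector, and define

$$\xi=(\lambda cW\tilde\Gamma-\widehat{\mathbf V})_+^{1/2}Z .$$

The matrix map $(\cdot)_+^{1/2}$ is uniformly continuous on bounded sets, so $\xi/\sqrt n=U^{1/2}Z+o_p(1)$.

**Step 4: a limit that does not depend on the attack.** Fix $a$ and put

$$\Phi_t=\exp\Big(\frac{\mathrm i\,a^\top M_t}{\sqrt n}+\frac{a^\top\mathbf V_ta}{2n}\Big).$$

The $\Phi_t$ are uniformly bounded, and a Taylor expansion gives $\mathbb E_t\Phi_t=\Phi_{t-1}(1+O(n^{-3/2}))$ with a deterministic constant. Summing over $m=O(n)$ steps, $\mathbb E[\Phi_m\mid\mathcal H]=1+O(n^{-1/2})$.

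Let $\Xi_n$ be any $\mathcal H$-measurable variables with $|\Xi_n|\le1$. Integrating out $Z$, and using (12) and bounded convergence,

$$\mathbb E\big[\Xi_ne^{\mathrm ia^\top(M_m+\xi)/\sqrt n}\big]=e^{-\lambda c\,a^\top\Gamma a/2}\,\mathbb E[\Xi_n\Phi_m]+o(1)=e^{-\lambda c\,a^\top\Gamma a/2}\,\mathbb E\Xi_n+o(1).$$

So $(M_m+\xi)/\sqrt n\Rightarrow\mathcal N(0,\lambda c\Gamma)$. The convergence holds jointly with any weakly convergent $\mathcal H$-measurable sequence, and the two limits are independent.

**Step 5: conclusion.** By (2),

$$W(\hat\nu-\nu)=\sum_ih(X_i)+M_m+\xi .$$

In particular $\hat\nu-\tilde\nu=O_p(n^{-1/2})$, so $\hat\beta$ may be replaced by $\beta$. Asymptotic linearity on $\mathcal D_{\rm ref}$ gives

$$\sqrt n(\widehat T_J-\theta)=\frac1{\sqrt n}\sum_{i\le n}\Big[\psi_J(X_i)+\frac{H_i}\gamma(\psi-\psi_J)(X_i)\Big]+\frac{\beta(M_m+\xi)}{\sqrt n}+o_p(1).$$

The first term is $\mathcal H$-measurable. Since $\psi_J$ and $\psi-\psi_J$ are uncorrelated, it converges to a centered Gaussian with covariance $\operatorname{Cov}(\psi_J)+\gamma^{-1}\operatorname{Cov}(\psi-\psi_J)$. By Step 4, the second term contributes an independent Gaussian with covariance $\lambda c\operatorname{Cov}(\psi_J)$. This proves the limit law. Martingale convergence gives $\psi_J\to\psi$ in $L^2(P)$, so $\Sigma_J\to(1+\lambda c)\Sigma$.

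For the last claim, choose $c<c_0$ close to $c_0$, and then $\eta$ and $\gamma$ small, so that

$$\lambda c<c_0,\qquad \lambda c_0/c-1+2\gamma\le\zeta .$$

We have $\epsilon/(\epsilon+c)\le(c_0/c)\,\epsilon/(\epsilon+c_0)$. So (5), together with the $\gamma m$ expected reference audits, gives the stated rate. Both $\psi$ and $\psi_J$ take values in the range of $\Sigma$ almost surely, and $\Sigma$ is positive definite on that range. Hence $\Sigma_J\preceq(1+c_0)\Sigma$ for large $J$. □

### A.4 PROOF OF THEOREM 6

We use the standard moment bound behind the inequalities of Bernstein and Freedman (1975). If $Y$ is centered and $|Y|\le1/\gamma$, then

$$\mathbb Ee^{sY}\le e^{\Psi(s)\mathbb EY^2},\qquad \Psi(s)=\frac{s^2}{2(1-s/(3\gamma))},\qquad 0<s<3\gamma.\tag{13}$$

Note that $L>1$, $D\ge L/\gamma$ and $1+\lambda c\le2/\gamma$.

**(a)** Fix $f$, and put $h=f-Pf$ and $\sigma=\sigma_P(f)$. Then

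$$\sum_tw_th(x_t)=\sum_ih(X_i)+\sum_t(w_t-y_t)h(x_t).$$

Apply (13) to the martingale, conditionally on the clean sample, and then to the independent terms $h(X_i)$. For either sign,

$$\mathbb E\exp\Big(\pm s\sum_tw_th(x_t)-\Psi(s)\big(n\sigma^2+V_m(h)\big)\Big)\le1 .$$

For a constant $\bar v>0$, Markov's inequality with $1/s=1/(3\gamma)+\sqrt{\bar v/(2L)}$ gives

$$\mathbb P\Big[\Big|\sum_tw_th(x_t)\Big|>\sqrt{2\bar vL}+\frac L{3\gamma},\quad n\sigma^2+V_m(h)\le\bar v\Big]\le2e^{-L}.\tag{14}$$

Next we bound $V_m(h)$. Apply Theorem 4 with failure probability $e^{-L}$. The dictionary has at most $2m|\mathcal F|$ elements, so the additive term in (3) is at most

$$\frac{3(2L+\log m)}{\eta\gamma^2}\le\frac{6D^2}L .$$

Choose $j$ with $Pf\in[(j-1)/m,\,j/m]$, so that $|h|\le g_{f,j}\le|h|+1/m$. The variables $h(X_i)^2$ lie in $[0,1]$ and have variance at most $\sigma^2$. By Bernstein's inequality, with probability at least $1-e^{-L}$,

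$$\sum_ih(X_i)^2\le n\sigma^2+\sigma\sqrt{2nL}+L/3\le\big(\sigma\sqrt n+\sqrt{L/2}\big)^2 .$$

On these events,

$$\sqrt{V_m(h)}\le\sqrt{V_m(g_{f,j})}\le\sqrt{\lambda c}\,\big(\sigma\sqrt n+\sqrt{L/2}+1\big)+\frac{\sqrt6\,D}{\sqrt L}\le\sigma\sqrt{\lambda cn}+\frac{6D}{\sqrt L}.$$

We may therefore take $\sqrt{\bar v}=\sigma\sqrt{(1+\lambda c)n}+6D/\sqrt L$ in (14), which gives

$$\Big|\sum_tw_th(x_t)\Big|\le\sigma\sqrt{2(1+\lambda c)nL}+9D.\tag{15}$$

The same argument applies to the martingale $W-n$, using the dictionary element $1$ and no sampling term. Outside a further event of probability $2e^{-L}$,

$$|W-n|\le\sqrt{2\lambda cnL}+9D.\tag{16}$$

The total failure probability, over all $f$, is at most $(3|\mathcal F|+3)e^{-L}\le\delta$.

Since $(1+\lambda c)L\le2D$ and $n\ge81D$, the right sides of (15) and (16) are at most $3\sqrt{nD}\le n/3$. Hence $|1/W-1/n|\le4.5\sqrt{nD}/n^2$, and

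$$|\widehat Pf-Pf|=\frac1W\Big|\sum_tw_th(x_t)\Big|\le\sigma\sqrt{\frac{2(1+\lambda c)L}n}+\frac{9D}n+\frac{13.5D}n .$$

**(b)** Take $h=f-P_nf$ and $\sigma=\sigma_{P_n}(f)$. Now $\sum_ih(X_i)=0$ and $\sum_ih(X_i)^2=n\sigma^2$ exactly. So (14) holds without the term $n\sigma^2$, and we may take $\sqrt{\bar v}=\sigma\sqrt{\lambda cn}+6D/\sqrt L$. The rest of the proof is unchanged. □

### A.5 PROOF OF COROLLARY 8

By Sauer's lemma, $|\mathcal F|\le(m+1)^{d_0}$. Put

$$\Delta'=\sqrt{(1+c)\ell/n},\qquad \Delta''=\ell/(\gamma\sqrt\eta\,n),$$

and note that $\Delta'^2\le\Delta''$. By Theorem 6(b), with probability at least $1-\delta/2$, for all $S$,

$$|\widehat P(S)-P_n(S)|\le C_1\big(\Delta'\sqrt{P_n(S)}+\Delta''\big).$$

The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) concern the suprema over $\mathcal S$ of $(P-P_n)/\sqrt P$ and of $(P_n-P)/\sqrt{P_n}$. Each is at most $2\sqrt{(d_0\log(2n+1)+\log(4/\delta'))/n}$ with probability at least $1-\delta'$. Taking $\delta'=\delta/4$ gives $|\sqrt{P_n(S)}-\sqrt{P(S)}|\le C_2\Delta'$ for all $S$. Combining the two bounds,

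$$|\widehat P(S)-P(S)|\le C_3\big(\Delta'\sqrt{P(S)}+\Delta''\big).$$

The second implication follows at once. For the first, if $\widehat P(S)\le\alpha$, solving the quadratic inequality in $\sqrt{P(S)}$ gives $P(S)\le\alpha+C(\Delta'\sqrt\alpha+\Delta'')$. □

### A.6 PROOF OF THEOREM 9

**The attack.** Fix $\zeta\in(0,1)$ and $\omega\in[0,1]$, and set

$$s=\rho\big(\zeta+(1-\zeta)\psi^2/\sigma^2\big),\qquad dQ=(1-\epsilon)(1+s)\,dP .$$

Since $Ps=\rho$, the measure $Q$ is a probability law. For small $\tau$, draw independent pairs $(x,y)$ with

$$x\sim Q_\tau,\qquad dQ_\tau\propto(1+\tau\omega\psi)\,dQ,\qquad \mathbb P[y=1\mid x]=q_\tau(x)=\frac{1+\tau\psi(x)}{(1+s(x))(1+\tau\omega\psi(x))}.$$

The function $s$ is bounded and at least $\rho\zeta$, so $q_\tau$ stays uniformly away from $0$ and $1$. Given $y=1$, the point $x$ has law $P_\tau$. This is therefore a Huber contamination of $P_\tau$, with rate $\epsilon+O(\tau)$. At $\tau=0$ the rate is exactly $\epsilon$.

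**The information available.** Taylor expansion gives three Kullback–Leibler divergences, with remainders uniform in $x$. For a reference point,

$$\mathrm{KL}(P\,\|\,P_\tau)=\tfrac12\tau^2\sigma^2+O(\tau^3).$$

For an unlabeled point, $P\psi^4\ge\sigma^4$ implies $Q\psi^2\le\chi\sigma^2$, so

$$\mathrm{KL}(Q\,\|\,Q_\tau)=\tfrac12\tau^2\omega^2\operatorname{Var}_Q(\psi)+O(\tau^3)\le\tfrac12\tau^2\omega^2\chi\sigma^2+O(\tau^3).$$

For an audit at $x$, we have $q_0=1/(1+s)$ and $\partial_\tau q_\tau|_{\tau=0}=(1-\omega)\psi q_0$, so

$$\mathrm{KL}\big(\mathrm{Ber}(q_0)\,\|\,\mathrm{Ber}(q_\tau)\big)=\frac{\tau^2(1-\omega)^2\psi(x)^2}{2s(x)}+O(\tau^3)\le\frac{\tau^2(1-\omega)^2\sigma^2}{2\rho(1-\zeta)}+O(\tau^3).$$

Let $\mathbb P_a$ be the law of everything the estimator observes when $\tau=a/\sqrt m$. Given the points, the labels are independent, and repeating an audit reveals nothing new. Put $b'=b/(1-\zeta)$. The chain rule and assumption (i) give

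$$\limsup_m\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)\le\frac{a^2\sigma^2}2\Big[b_{\rm ref}+\chi\omega^2+\frac{b'}\rho(1-\omega)^2\Big].$$

With $\omega=b'/(b'+\chi\rho)$, the bracket equals $b_{\rm ref}+\chi b'/(b'+\chi\rho)$.

**The information required.** Let $E$ be the event $\sqrt m\,|\hat\theta_m-\theta(P)|\le\sqrt a$. Since $\sqrt m\,(\theta(P_{a/\sqrt m})-\theta(P))\to a\sigma^2$, assumption (ii) gives, for large $a$,

$$\liminf_m\mathbb P_0(E)\ge1-Ce^{-a/(2v)},\qquad \limsup_m\mathbb P_a(E)\le Ce^{-(a\sigma^2-2\sqrt a)^2/(2v)} .$$

By data processing,

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)\ge\mathbb P_0(E)\log\frac1{\mathbb P_a(E)}-\log2 .$$

Let $m\to\infty$, divide by $a^2\sigma^2/2$, and let $a\to\infty$. This yields

$$\frac{\sigma^2}v\le b_{\rm ref}+\frac{\chi b'}{b'+\chi\rho}.$$

Letting $\zeta\to0$ proves (8). When $b_{\rm ref}=0$, (8) forces $b>0$ and reads $v/\sigma^2\ge1/\chi+\rho/b$. Substituting $v/\sigma^2=(1+c)/(1-\epsilon)$ gives (9). □
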